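# The Exponential Price of Fair Column Subset Selection under Equal Leverage Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair column subset selection, one set of columns must reconstruct two groups of rows, and each group's error is measured against its best rank-$k$ approximation. The known example that forces $2k$ columns has groups whose leverage scores sit on disjoint columns. We ask what can be guaranteed when the scores agree. With $k+t$ columns, a single group always admits relative error $\sqrt{1+k/(t+1)}$. We show that for two groups with equal leverage scores the worst-case relative error is $\exp(\Theta(k/(t+1)))$, once $k/(t+1)$ exceeds a constant. The lower bound holds for an explicit pair of matrices with uniform scores and the same singular values, and it extends to every prescribed pair of score vectors with entries at most $1/50$. In particular, equal scores do not guarantee a fair rank-revealing QR factorization with a subexponential factor, under any pivoting rule.

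## 1 Introduction

Column subset selection (CSS) summarizes a data matrix by a few of its own attributes. For one matrix, this costs little compared with the singular value decomposition. Put
$$r=\frac{k}{t+1}.$$
Some $k+t$ columns always come within a factor $\sqrt{1+r}$ of the best rank-$k$ approximation in Frobenius norm [12].

Matakos, Ordozgoiti and Thejaswi [16] introduced a fair version, in which the rows form two groups that must share the selected columns. They showed with a block-diagonal matrix that fewer than $2k$ columns may leave one group with unbounded relative error. They then obtained guarantees by selecting columns that carry almost all the leverage scores of both groups, which can take many more than $k$ columns. For exactly $k$ columns they proposed pivoted QR heuristics.

Their negative example can be recognized from the leverage scores, because the groups put their scores on disjoint columns. Suppose instead that an analyst computes both score vectors and finds them equal. The score-selection problem of [16], which is NP-hard in general, then reduces to sorting. The rank obstruction also disappears: the common score vector lies in the base polytopes of two matroids, so by Edmonds' theorem [9] some $k$ columns have full rank in both leading singular subspaces. One might therefore expect the single-group guarantee to return, up to a polynomial factor.

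We show that it does not, and we determine what replaces it. Our contributions are the following.

- We construct two groups with the same singular values and with all leverage scores equal to $1/4$, for which any $k+t$ columns have relative error $\exp(\Omega(r))$ in one group. For exactly $k$ columns the error is at least $3^{k/8}/\sqrt{32k}$.
- We prove an $\exp(\Omega(r))$ lower bound for *every* prescribed pair of score vectors with entries at most $1/50$, equal or not. In this range, no condition on the scores alone can give a better guarantee.
- We prove that equal scores always allow relative error at most $4\cdot30^{r}$. The exponent is therefore tight up to a constant factor, with no further dependence on $k$ or on the size of the matrices.

For instance, with $(1+\delta)k$ columns, for small fixed $\delta$ and large $k$, a second group with the same scores raises the worst-case error from $O(\delta^{-1/2})$ to $e^{\Theta(1/\delta)}$.

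Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 gives the explicit example, Section 5 treats prescribed scores, and Section 6 proves the upper bound. Section 7 concludes.

## 2 Related Work

Our results draw on fair data summarization, column selection, and the theory of frames.

**Fair column selection.** We use the objective of [16]. Song, Vakilian, Woodruff and Zhou [19] give a bicriteria algorithm with $O(k\log k)$ columns for a related multi-group objective, and prove hardness for fair low-rank approximation. Bhaskara et al. [2] study CSS under partition constraints on the columns. In our first example, one group acts as such a constraint. Our lower bounds concern the existence of good columns and need no complexity assumption.

**Column subset selection.** The factor $\sqrt{k+1}$ for $k$ columns is due to Deshpande et al. [8], and the trade-off for more columns to Guruswami and Sinop [12]. The leverage-score guarantee used in [16] is from Papailiopoulos et al. [18]. Every single matrix has a rank-revealing QR factorization with polynomial factors [11, 13]. Kahan's matrix [15] defeats greedy pivoting through a geometrically decaying near-null vector, and we borrow that mechanism. Chen et al. [7] show that greedy pivoting can also fail on orthonormal inputs without large leverage scores. Those examples defeat one pivoting rule, whereas ours must defeat every subset.

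**Frames and common bases.** The closest earlier lower bound that we know comes from the paving problem. Casazza et al. [5, 6] exhibit equal-norm tight frames of $2k$ vectors that cannot be split into two uniformly well-conditioned bases. Such a frame and its orthogonal complement have equal leverage scores and no common basis of bounded condition number. The bounds obtained there are polynomial in $k$, and ours are exponential. For the upper bound we use an inequality of Anari and Oveis Gharan [1]. Its use to find large subdeterminants follows [1, 17, 20], and the passage from conditioning to reconstruction error follows [4].

## 3 Problem statement

Write $[n]=\{1,\dots,n\}$. For a matrix $A$ with $n$ columns, $A_S$ is the submatrix with columns in $S\subseteq[n]$, and $A_k$ is its best rank-$k$ approximation. The two groups are matrices $A,B$ with $n$ columns. We assume that each satisfies $\sigma_k>\sigma_{k+1}>0$. Throughout, $0\le t<k$ is an integer and $r=k/(t+1)$.

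**Definition 1 (Relative error).**
$$\operatorname{loss}(A,S)=\frac{\|A-A_SA_S^+A\|_F}{\|A-A_k\|_F}.$$

**Definition 2 (Frames and leverage scores).** A *frame* is a matrix $U\in\mathbb R^{k\times n}$ whose columns satisfy $\sum_i u_iu_i^\top=I$. The *leverage scores* of $A$ are the numbers $\|u_i\|^2$, where the rows of $U$ are the top $k$ right singular vectors of $A$. They lie in $[0,1]$ and sum to $k$.

**Problem 1 (Best guarantee from the scores).** Given score vectors $\alpha,\beta$, determine
$$W_t(\alpha,\beta)=\sup_{A,B}\ \min_{|S|\le k+t}\ \max\{\operatorname{loss}(A,S),\operatorname{loss}(B,S)\},$$
where $A$ and $B$ range over matrices with leverage scores $\alpha$ and $\beta$.

The benchmark is the following result for one group.

**Theorem 1 ([12]).** For every real matrix $R$ and integers $c\ge s\ge1$, there is a set $T$ of at most $c$ columns with
$$\|R-R_TR_T^+R\|_F^2\le\frac{c+1}{c+1-s}\,\|R-R_s\|_F^2 .$$

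**From frames to matrices.** Let $U$ be a frame with $n>k$ columns, all nonzero. Put $\hat u_i=u_i/\|u_i\|$ and $D=\operatorname{diag}(\|u_i\|)$. For $0<\tau<1$, define
$$M(U,\tau)=\begin{pmatrix}U\\ \tau D(I-U^\top U)\end{pmatrix}.$$
The lower block has rank $n-k$ and spectral norm at most $\tau$, and its rows are orthogonal to those of $U$. Hence $M=M(U,\tau)$ has full column rank, its leverage scores are $\|u_i\|^2$, and $\|M-M_k\|_F^2\le\tau^2k$.

**Lemma 1.** Let $z_1,\dots,z_d\in\mathbb R^k$ be orthonormal and let $0\le\sigma\le1$. Suppose that
$$\sum_{g=1}^d\sum_{i\in S}\langle z_g,\hat u_i\rangle^2\le d\sigma^2. \tag{1}$$
Then
$$\operatorname{loss}(M(U,\tau),S)^2\ge\frac{d(1-\sigma^2)^2}{k(\tau^2+\sigma^2)}.$$

*Proof.* Write $U^\top z_g=s_g+q_g$, where $s_g$ is supported on $S$ and $q_g$ on its complement. Define
$$y_g=\begin{pmatrix}Uq_g\\-\tau^{-1}D^{-1}s_g\end{pmatrix}.$$
Then
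$$M^\top y_g=U^\top U(q_g+s_g)-s_g=q_g .$$
So $y_g$ is orthogonal to the columns of $M_S$, and the residual $R=M-M_SM_S^+M$ also satisfies $R^\top y_g=q_g$.

By (1), $\sum_g\|s_g\|^2\le\sum_g\|D^{-1}s_g\|^2\le d\sigma^2$. Consequently
$$\sum_g y_g^\top RU^\top z_g=\sum_g\|q_g\|^2\ge d(1-\sigma^2),
\qquad
\sum_g\|y_g\|^2\le d\left(1+\frac{\sigma^2}{\tau^2}\right).$$
The vectors $U^\top z_g$ are orthonormal, so $\sum_g\|RU^\top z_g\|^2\le\|R\|_F^2$. Cauchy–Schwarz now gives
$$\|R\|_F^2\ge \frac{d(1-\sigma^2)^2\tau^2}{\tau^2+\sigma^2}.$$
Dividing by $\tau^2k$ proves the claim. ∎

Both lower bounds use the following consequence.

**Lemma 2.** Let $U,V$ be frames as above and let $0<\sigma^2\le1/2$. Suppose that, whenever $|S|\le k+t$ and $\operatorname{rank}V_S=k$, inequality (1) holds for some $d=t+1$ orthonormal vectors. Put $\tau=\sigma/\sqrt k$, $A=M(U,\tau)$ and $B=M(V,\tau)$. Then every $S$ with $|S|\le k+t$ satisfies
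$$\max\{\operatorname{loss}(A,S),\operatorname{loss}(B,S)\}^2\ge\frac1{8r\sigma^2}.$$

*Proof.* If $\operatorname{rank}V_S<k$, apply Lemma 1 to $B$ with one unit vector orthogonal to the columns of $V_S$. This gives $\operatorname{loss}(B,S)^2\ge1/(k\tau^2)=1/\sigma^2$. Otherwise apply Lemma 1 to $A$, using $(1-\sigma^2)^2\ge1/4$ and $\tau^2+\sigma^2\le2\sigma^2$. ∎

**Limitations.** A lower bound for prescribed scores needs some assumption on them. If $k$ columns carry score at least $k-1/2$ in both groups, they already give loss at most $\sqrt2$ [16, 18].

An upper bound with close to $k$ columns cannot extend to three groups. Take $k$ even and split $2k$ columns into blocks of four. A block can be divided into two pairs in three ways, and we assign one way to each group. In that group's frame, give each pair its own coordinate vector $f$, and let both of its columns equal $f/\sqrt2$. All scores are then $1/2$.

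Any two columns of a block form a pair for some group. So fewer than $3k/2$ columns are rank deficient in one of the three frames. By Lemma 1, the loss is unbounded as $\tau\to0$.

## 4 Uniform leverage scores

In our example, the second group forces one column to be chosen from each of $k$ classes. For the first group, the columns in a class will mostly differ only in the sign of one entry. The signs cancel when we sum over all columns, so the columns form a frame. Every choice of one column per class nevertheless leaves a near-null vector.

**Theorem 2.** Let $k\ge5(2t+1)$. There are $A,B\in\mathbb R^{5k\times4k}$ with the same singular values, and with all leverage scores equal to $1/4$, such that every set $S$ of at most $k+t$ columns satisfies
$$\max\{\operatorname{loss}(A,S),\operatorname{loss}(B,S)\}^2\ge\frac{3^{k/(8t+4)}}{32\,r}.$$

*Proof.* Put $L=\lfloor(k/(2t+1)-1)/4\rfloor\ge1$.

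**The frames.** A *spider* uses $4L+1$ coordinate vectors: a hub $h$, and four legs $f_{p,1},\dots,f_{p,L}$ for $p\in[4]$. Set $f_{p,0}=h$. Its columns form $4L+1$ classes of four columns each.

- For $p\in[4]$ and $j\in[L]$, class $(p,j)$ contains two copies of each of the vectors $\frac14\big(\sqrt3\,f_{p,j}\pm f_{p,j-1}\big)$.
- The *closing class* contains the vectors $\frac12f_{p,L}$ for $p\in[4]$.

Every column has squared norm $1/4$. The outer products in class $(p,j)$ sum to
$$\tfrac34f_{p,j}f_{p,j}^\top+\tfrac14f_{p,j-1}f_{p,j-1}^\top .$$
The hub thus receives weight $1/4$ from each leg. Every other coordinate receives $3/4$ from its own class, and $1/4$ from either the next class or the closing class. The outer products of a spider therefore sum to the identity on its coordinates.

Place $2t+1$ spiders on disjoint coordinates of $\mathbb R^k$. For each unused coordinate vector $f$, add a class of four copies of $f/2$. This defines a frame $U$ with $k$ classes. Define $V$ by letting all four columns in the $j$-th class equal half the $j$-th coordinate vector.

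**The near-null vectors.** Suppose $|S|\le k+t$ and $\operatorname{rank}V_S=k$. Then $S$ meets every class, and it meets at most $t$ classes more than once. So in at least $t+1$ spiders it contains exactly one column of each class.

Fix such a spider. Define $z$, supported on its coordinates, by giving the hub the value $1$ and setting
$$z_{p,j}=\mp z_{p,j-1}/\sqrt3 .$$
The sign is chosen to make $z$ orthogonal to the selected column of class $(p,j)$. The only selected column not orthogonal to $z$ lies in this spider's closing class. Hence
$$\sum_{i\in S}\langle z,\hat u_i\rangle^2=3^{-L},\qquad \|z\|\ge1 .$$
Different spiders give vectors with disjoint supports. After normalization, $t+1$ of them satisfy (1) with $\sigma^2=3^{-L}$.

Lemma 2 gives squared loss at least $3^L/(8r)$. The stated bound follows from $L>k/(8t+4)-5/4$ and $3^{5/4}<4$. Finally, $D=I/2$ for both frames. So both matrices have $k$ singular values equal to $1$ and $3k$ equal to $\tau/2$. ∎

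**Fair QR decompositions.** The QR heuristics of [16] apply one column permutation to both groups. For a matrix of full column rank, the trailing block $R_{22}$ after $k$ steps has the same Frobenius norm as the residual of the first $k$ columns. Taking $t=0$ gives the following.

**Corollary 1.** For every $k\ge5$ there are $A,B$ as in Theorem 2 such that, for every permutation matrix $\Pi$, the QR factorizations of $A\Pi$ and $B\Pi$ satisfy
$$\max\left\{\frac{\|R^A_{22}\|_F}{\|A-A_k\|_F},\frac{\|R^B_{22}\|_F}{\|B-B_k\|_F}\right\}\ge\frac{3^{k/8}}{\sqrt{32k}} .$$

If each group may use its own permutation, both ratios can be made at most $\sqrt{k+1}$ by Theorem 1.

## 5 Prescribed leverage scores

The previous example uses classes whose scores sum to exactly one, and a general score vector has no such classes. We now show that the lower bound does not depend on them. Write $\alpha(J)=\sum_{i\in J}\alpha_i$.

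**Theorem 3.** Let $\alpha,\beta\in(0,1]^n$ each sum to $k$. Let $J$ be a set of columns with $\alpha_i,\beta_i\le1/50$ for all $i\in J$, and with $\alpha(J)=\beta(J)=\mu k$. Then
$$W_t(\alpha,\beta)\ge\frac{2^{\mu r/100}}{20\,r},$$
provided that the right-hand side is at least $1$.

If all scores are at most $1/50$, we may take $J=[n]$ and $\mu=1$, whatever the relation between $\alpha$ and $\beta$.

We use the Schur–Horn theorem [14] in the following form. Let $F$ be positive semidefinite, and let $\gamma_1,\dots,\gamma_N>0$ sum to $\operatorname{tr}F$. Suppose that, for every $j$, the $j$ largest $\gamma_i$ sum to at most the sum of the $j$ largest eigenvalues of $F$, padded with zeros. Then $F=\sum_i w_iw_i^\top$ for some vectors with $\|w_i\|^2=\gamma_i$. These vectors necessarily lie in the range of $F$.

*Proof of Theorem 3.* Put $\eta=1/50$ and $L=\lfloor\mu r/50\rfloor$. The proviso implies $\mu r\ge400$ and $2^L\ge200r^2$. We will use $2t+1$ spiders, each with twelve legs of length $L$. The number of coordinates they occupy is
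$$(2t+1)(12L+1)\le 0.48\,\mu k+2k/r\le\mu k/2. \tag{2}$$

**Step 1: the classes.** Order $J$ so that all partial sums of $\alpha_i-\beta_i$ lie in $[-\eta,\eta]$. This is possible because the terms lie in $[-\eta,\eta]$ and sum to zero: take a nonpositive term when the running sum is nonnegative, and a positive term otherwise. On any interval of this order, the $\alpha$-mass and the $\beta$-mass differ by at most $2\eta$.

Assign consecutive intervals to the legs, one leg at a time. For a given leg, define classes $C_1,\dots,C_L$ so that $C_1\cup\dots\cup C_j$ is the longest interval of $\beta$-mass at most $j$ that starts where the previous leg ended. By (2), we never exhaust $J$. Put $a_0=b_0=0$ and
$$b_j=j-\beta(C_1\cup\dots\cup C_j)\in[0,\eta),\qquad a_j=j-\alpha(C_1\cup\dots\cup C_j)\in[-2\eta,3\eta).$$
Each class has $\beta(C_j)>1-\eta$, and hence $\alpha(C_j)>1-3\eta$. Call a column *spare* if it belongs to no leg. This includes all columns outside $J$.

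**Step 2: the legs in $V$.** Give each leg its own coordinate vectors $f_1,\dots,f_L$, and let $f_0$ be the hub of its spider. Choose vectors $v_i$ for $i\in C_j$, with $\|v_i\|^2=\beta_i$ and
$$\sum_{i\in C_j}v_iv_i^\top=b_{j-1}f_{j-1}f_{j-1}^\top+(1-b_j)f_jf_j^\top .$$
Schur–Horn applies because the right side has trace $\beta(C_j)$, rank at most two, and an eigenvalue above $\eta$. The coordinates $f_1,\dots,f_{L-1}$ receive total weight $1$, and $f_L$ receives $1-b_L$. Since $b_0=0$, the hub is not used, and so
$$\operatorname{rank}V_{C_1\cup\dots\cup C_j}\le j\qquad\text{for all } j\in[L]. \tag{3}$$

**Step 3: the legs in $U$.** Put $q_j=1/12+a_{j-1}$, which lies in $[0,0.15]$. Split $C_j$ greedily into two parts whose $\alpha$-masses $m_1\le m_2$ differ by at most $\eta$. Then $m_1>(1-4\eta)/2=0.46$.

For $0\le\phi_1\le\arcsin(1/\sqrt3)$, define $\phi_2\in[0,\phi_1]$ by $m_2\sin2\phi_2=m_1\sin2\phi_1$. As $\phi_1$ runs over this range, $m_1\sin^2\phi_1+m_2\sin^2\phi_2$ moves continuously from $0$ to at least $m_1/3>0.15$. Choose $\phi_1$ so that it equals $q_j$, and set
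$$u_i=\begin{cases}\sqrt{\alpha_i}\,(\cos\phi_1\,f_j+\sin\phi_1\,f_{j-1})&\text{in the first part},\\ \sqrt{\alpha_i}\,(\cos\phi_2\,f_j-\sin\phi_2\,f_{j-1})&\text{in the second part}.\end{cases}$$
Both angles satisfy $\tan^2\phi\le1/2$. The cross terms cancel, so
$$\sum_{i\in C_j}u_iu_i^\top=q_jf_{j-1}f_{j-1}^\top+(\alpha(C_j)-q_j)f_jf_j^\top .$$
Here $\alpha(C_j)-q_j=1-1/12-a_j$. Each hub therefore receives total weight $12\cdot\frac1{12}=1$. Each $f_j$ with $1\le j<L$ receives $(1-1/12-a_j)+q_{j+1}=1$. Each leg end $f_L$ receives a weight in $[0,1]$.

**Step 4: the spare columns.** For either group, let $F$ be the identity on $\mathbb R^k$ minus the outer products placed so far. It is diagonal with entries in $[0,1]$, and its trace is the total score of the spare columns. By (2), at least $k-\mu k/2$ of its entries equal $1$. So for $j\le k$, its $j$ largest eigenvalues sum to at least $\min\{j,\,k-\mu k/2\}$.

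Now consider any $j\le k$ scores of this group, of which $q$ belong to $J$. Their sum is at most $j$. It is also at most
$$\min\{k-\mu k,\ k-q\}+\eta q\le k-(1-\eta)\mu k\le k-\mu k/2 .$$
For $j>k$, the Schur–Horn condition follows from the equality of traces. We can therefore choose the spare columns so that $U$ and $V$ are frames with scores $\alpha$ and $\beta$. By Step 3, the spare columns of $U$ vanish on every spider coordinate except the leg ends.

**Step 5: the near-null vectors.** Let $|S|\le k+t$ and $\operatorname{rank}V_S=k$. Choose $S_0\subseteq S$ indexing a basis in $V$. At least $t+1$ spiders contain no column of $S\setminus S_0$. Fix one of them. By (3), $S$ has at most $j$ columns in the first $j$ classes of each of its legs.

We define a vector $z$ supported on this spider, with hub value $1$. On a given leg, let $j^*$ be the index of the first class missed by $S$, and put $j^*=L+1$ if there is none. Each class before $j^*$ then contains exactly one selected column. For $j<j^*$, choose $z_j$ to make $z$ orthogonal to that column, which gives $z_j^2\le z_{j-1}^2/2$. For $j\ge j^*$, put $z_j=0$.

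Class $j^*$ has no selected column, and later classes are supported where $z$ vanishes. Thus $z$ is orthogonal to every selected column that is not spare. Moreover $\|z\|\ge1$, and the squared norm of $z$ on the leg ends is at most $12\cdot2^{-L}$.

Normalize the vectors obtained from $t+1$ such spiders. They have disjoint supports, so Cauchy–Schwarz gives $\sum_g\langle z_g,\hat u_i\rangle^2\le12\cdot2^{-L}$ for each spare column $i$. Since $|S|\le2k$, inequality (1) holds with $\sigma^2=24r\,2^{-L}\le1/2$. Lemma 2 gives squared loss at least
$$\frac{2^L}{192r^2}\ge\frac{2^{\mu r/50}}{400r^2}. \qquad∎$$

## 6 A matching upper bound

We now show that equal scores prevent anything worse.

**Theorem 4.** If $A$ and $B$ have the same leverage scores, then some set of at most $k+t$ columns has loss at most $4\cdot30^{r}$ in both groups.

The proof first finds $k$ columns with a large determinant in both groups. Such columns can be badly conditioned in only a few directions, and the $t$ extra columns repair those.

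A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. A nonzero polynomial $\det(\sum_i y_iM_i)$ with positive semidefinite $M_i$ is stable [3]. Write $y^S=\prod_{i\in S}y_i$ and
$$\operatorname{Cap}_x(P)=\inf_{y>0}\frac{P(y)}{\prod_i y_i^{x_i}} .$$

**Theorem 5 ([1]; see also [10]).** Let $P=\sum_SP_Sy^S$ and $Q=\sum_SQ_Sy^S$ be multilinear stable polynomials with nonnegative coefficients. For every $x\in[0,1]^n$, with the convention $0^0=1$,
$$\sum_SP_SQ_S\ge\operatorname{Cap}_x(P)\operatorname{Cap}_x(Q)\prod_i x_i^{x_i}(1-x_i)^{1-x_i}.$$

*Proof of Theorem 4.* Let $U,V$ be the frames of top right singular vectors, and put $x_i=\|u_i\|^2=\|v_i\|^2$. Write $A=NU+E$, where $NU=A_k$ and $EU^\top=0$. Similarly write $B=N'V+E'$. With $E_i,E_i'$ denoting columns, put
$$\rho_i=\frac12\left(\frac{\|E_i\|^2}{\|E\|_F^2}+\frac{\|E'_i\|^2}{\|E'\|_F^2}\right),$$
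so that $\sum_i\rho_i=1$.

In Steps 1 and 2 we consider only indices with $x_i>0$. For these, define
$$\omega_i=\frac1{x_i+k\rho_i},\qquad G_S=\sum_{i\in S}\omega_iu_iu_i^\top,\qquad H_S=\sum_{i\in S}\omega_iv_iv_i^\top .$$
Since $\omega_ix_i\le1$ and $\omega_i\rho_i\le1/k$, every set $S$ of size $k$ satisfies
$$\operatorname{tr}G_S=\operatorname{tr}H_S\le k,\qquad\sum_{i\in S}\omega_i\|E_i\|^2\le2\|E\|_F^2, \tag{4}$$
and likewise for $E'$.

**Step 1: a large common determinant.** By Cauchy–Binet, the numbers $\det(U_S)^2$ with $|S|=k$ form a probability distribution. Index $i$ is absent with probability $\det(I-u_iu_i^\top)=1-x_i$. The weighted AM–GM inequality therefore gives
$$\det\Big(\sum_i y_iu_iu_i^\top\Big)\ge\prod_i y_i^{x_i}\qquad\text{for all } y>0,$$
and the same holds for $V$. Define
$$P(y)=\det\Big(\sum_i y_ix_i\omega_iu_iu_i^\top\Big),\qquad Q(y)=\det\Big(\sum_i y_i\omega_iv_iv_i^\top\Big).$$
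Then $\operatorname{Cap}_x(P)\ge\prod_i(x_i\omega_i)^{x_i}$ and $\operatorname{Cap}_x(Q)\ge\prod_i\omega_i^{x_i}$. Theorem 5 yields
$$\sum_{|S|=k}x^S\det G_S\det H_S\ge\prod_i(1-x_i)^{1-x_i}(x_i\omega_i)^{2x_i}.$$

We have $(1-x_i)^{1-x_i}\ge e^{-x_i}$. Also, by concavity of the logarithm,
$$\sum_i\frac{x_i}k\ln\frac1{x_i\omega_i}\le\ln\sum_i\frac{x_i+k\rho_i}k\le\ln2 .$$
The sum over $S$ is thus at least $e^{-k}4^{-k}$. Since $\sum_{|S|=k}x^S\le k^k/k!\le e^k$, some set $S$ of size $k$ has
$$\det G_S\det H_S\ge(2e)^{-2k}. \tag{5}$$
Fix this set.

**Step 2: few small eigenvalues.** Let $\lambda_1\le\dots\le\lambda_{2k}$ be the eigenvalues of $G_S$ and $H_S$ taken together. Put $s=\lfloor t/2\rfloor$ and $\gamma=\lambda_{s+1}$. By (4) and the inequality $\lambda\le e^{\lambda-1}$, we have $\prod_{j>s+1}\lambda_j\le e^{s+1}$. So (5) gives $(e\gamma)^{s+1}\ge(2e)^{-2k}$. As $s+1\ge(t+1)/2$, we obtain
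$$1/\gamma\le e\,(2e)^{4r}.$$
Let $s_A$ and $s_B$ count the eigenvalues of $G_S$ and $H_S$ that are smaller than $\gamma$. Then $s_A+s_B\le s$.

**Step 3: repair.** Let $\Gamma$ invert $G_S$ on the eigenspaces with eigenvalue at least $\gamma$, and vanish on the others. Put $\Omega=\operatorname{diag}(\omega_i)_{i\in S}$ and $X=\Omega U_S^\top\Gamma U$. Then
$$A-A_SX=N(I-G_S\Gamma)U+(E-E_SX).$$
The first term has rank at most $s_A$. For the second, note that
$$\|\Omega^{1/2}U_S^\top\Gamma U\|_2^2=\|\Gamma G_S\Gamma\|_2\le1/\gamma,$$
and that $\|E_S\Omega^{1/2}\|_F^2\le2\|E\|_F^2$ by (4). The matrices $E$ and $E_SX$ have orthogonal row spaces, so
$$\|E-E_SX\|_F^2\le(1+2/\gamma)\|E\|_F^2 .$$

The residual $R=(I-A_SA_S^+)A$ equals $(I-A_SA_S^+)(A-A_SX)$. It therefore lies within squared distance $(1+2/\gamma)\|E\|_F^2$ of a matrix of rank at most $s_A$.

If $s_A\ge1$, Theorem 1 gives a set $T_A$ of at most $2s_A$ columns of $R$ whose squared residual is at most twice this quantity. If $s_A=0$, take $T_A=\emptyset$. The residual of $R$ on $T_A$ is the residual of $A$ on $S\cup T_A$. Hence
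$$\operatorname{loss}(A,S\cup T_A)^2\le2+4/\gamma\le13\,(2e)^{4r}\le(4\cdot30^r)^2 .$$
Choose $T_B$ in the same way for $B$. Adding columns never increases the loss, and $|S\cup T_A\cup T_B|\le k+2s\le k+t$. ∎

Theorems 3 and 4 together determine the order of the exponent in Problem 1 for each common score vector with a constant fraction of its mass on small entries.

**Corollary 2.** For every $\mu\in(0,1]$ there is an $r_0$ with the following property. Let $x\in(0,1]^n$ sum to $k$, and suppose that its entries of size at most $1/50$ sum to at least $\mu k$. If $k/(t+1)\ge r_0$, then
$$\frac{\mu}{200}\cdot\frac{k}{t+1}\ \le\ \log_2W_t(x,x)\ \le\ 5\cdot\frac{k}{t+1}+2 .$$

## 7 Conclusion

Equal leverage scores rule out the unbounded error of the block-diagonal example in [16], but they do not restore the single-group guarantee. The factor $\sqrt{1+r}$ becomes $\exp(\Theta(r))$. To guarantee a large target error $K$, one group needs only $O(k/K^2)$ columns beyond $k$. Two groups with equal scores can need order $k/\log K$, for $K$ up to $e^{ck}$ with $c>0$ a small constant.

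Several questions remain. We have not determined the constant in the exponent, and Theorem 3 does not cover all score vectors bounded away from one. Theorem 4 proves existence only, and we do not know how to find its columns in polynomial time. Finally, our examples have a large spectral gap. A small tail is unavoidable, because the loss never exceeds $\|A\|_F/\|A-A_k\|_F$, and it would be useful to know the exact trade-off when the spectrum is prescribed along with the scores.
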